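\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Blow-up and synchronization in an elapsed time model with unbounded firing coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The steady states of the elapsed time equation are found from the stationary firing rate $\Phi$ of a single neuron. We ask what $\Phi$ says about blow-up. For firing coefficients that are nondecreasing in age and activity, and delay kernels of bounded variation, we prove that the model with distributed delay can blow up if and only if the scalar rate equation with nonlinearity $\Phi$ can. For the exponential kernel the condition is $\int^\infty\dd x/\Phi(x)<\infty$. If also $\Phi(x+1)/\Phi(x)\to1$, then $\Phi$ gives the exact blow-up rate. The rate equation misses, however, a transition that takes place inside the singularity. Take the kernel $e^{-t}$, the connectivity $J$ and, at large activity $X$, the coefficient $X^{\gamma+1/2}\chi_{\{s>X^{-\gamma}\}}$ with $\gamma>1$. If $J\gamma\le2\pi^2$, every blow-up is asynchronous. If $J\gamma>2\pi^2$, every bounded initial density blows up, under a large enough constant input, through infinitely many volleys. Their shape converges to a steady state of the Burgers--Sivashinsky equation.
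\end{abstract}

\section{Introduction}

Recurrent excitation can drive the activity of a neural population to infinity in finite time. For integrate-and-fire populations this has been studied at length, see for instance \cite{CCP,DZ}. Much less is known for the elapsed time model of Pakdaman, Perthame and Salort \cite{PPS1,PPS2}, in which a neuron is described by the time since its last spike. Work on this model concerns mostly bounded firing coefficients. It covers relaxation to equilibrium \cite{CY,MQW,PRS}, periodic solutions with jumps \cite{PPS2,TCPS}, and well-posedness and numerical approximation \cite{STV}.

We consider the \emph{distributed delay model}, in the terminology of Sep\'ulveda, Torres and Villada \cite{STV}:
\begin{equation}\label{DDM}\tag{DDM}
\begin{cases}
\partial_tn+\partial_sn+p(s,X(t))n=0,&t>0,\ s>0,\\
N(t)=n(t,0)=\int_0^\infty p(s,X(t))n(t,s)\dd s,&t>0,\\
X(t)=I+J\int_0^t\alpha(t-t')N(t')\dd t',&t>0,\\
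n(0,s)=n^0(s),&s\ge0.
\end{cases}
\end{equation}
Here $n$ is the density of neurons of age $s$, $N$ is the discharging flux and $X$ is the total activity. The constant $J>0$ is the connectivity. We have added a constant input $I\ge0$, which is zero in \cite{STV}. The datum $n^0$ is always a bounded probability density, and
\[
M(t):=\int_0^tN(t')\dd t'
\]
is the mean number of spikes per neuron. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] The coefficient $p\ge0$ is nondecreasing in $s$ and in $X$, and $p(\cdot,0)\not\equiv0$. Each $p(\cdot,X)$ is bounded, and $X\mapsto p(\cdot,X)$ is locally Lipschitz with values in $L^1(\R^+)+L^\infty(\R^+)$.
\item[(H2)] The kernel $\alpha\ge0$ has integral one, and $V:=\|\alpha\|_\infty+TV(\alpha)<\infty$.
\end{itemize}
There is no restriction on the growth of $p$ in $X$. In particular (H1) covers the usual coefficient
\begin{equation}\label{proto}
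p(s,X)=\varphi(X)\chi_{\{s>\sigma(X)\}},
\end{equation}
with $\varphi>0$ nondecreasing, $\sigma\ge0$ nonincreasing, and both locally Lipschitz.

Under a frozen activity $x$, the mean interval between spikes and the stationary firing rate are
\begin{equation}\label{tau}
\tau(x):=\int_0^\infty e^{-\int_0^sp(s',x)\dd s'}\dd s,\qquad\Phi(x):=\frac1{\tau(x)}.
\end{equation}
Replacing $N$ by $\Phi(X)$ in \eqref{DDM} gives the \emph{rate equation}
\begin{equation}\label{RE}\tag{RE}
Y(t)=I+J\int_0^t\alpha(t-t')\Phi(Y(t'))\dd t'.
\end{equation}

In \cite{STV} the function $\Phi$ serves to locate the steady states. That paper also observes that $p=1+X^2$, with $\alpha(t)=e^{-t}$, leads to blow-up with $n(t,\cdot)\rightharpoonup\delta_0$, and it proposes the study of unbounded coefficients. In this example $p$ does not depend on the age, so \eqref{DDM} reduces exactly to \eqref{RE}. This suggests a question: \emph{when neurons are refractory, how much of the blow-up can still be read from $\Phi$?} The answer is not evident. The flux $N$ can be far larger than $\Phi(X)$ when many neurons recover together, and near a singularity the population may have no time to relax.

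We show that $\Phi$ decides whether blow-up is possible. Under (H1)--(H2), the infimum of the connectivities for which some input produces blow-up is the same for \eqref{DDM} and \eqref{RE} (Theorem \ref{thm:crit}). If $\alpha$ is Lipschitz, $\alpha(0)>0$ and $\tau(x+1)/\tau(x)\to1$, then $\Phi$ also gives the blow-up rate (Theorem \ref{thm:rate}). On the other hand, the approximation $N\approx\Phi(X)$ can fail up to the blow-up time, even after averaging over a fraction of a firing cycle. For the exponential kernel and a family of power laws in \eqref{proto}, we find the exact connectivity above which this occurs (Theorem \ref{thm:sync}).

Global existence for \eqref{DDM} was known for bounded coefficients \cite{Chev,STV}, and for coefficients that are globally Lipschitz in $X$ \cite{RDL}. We know of no earlier blow-up criterion for an age-dependent coefficient. Without age, integral tests for Volterra equations are classical \cite{Myd,BY}, blow-up rates are obtained in \cite{AP}, and Zhu \cite{Zhu} gave an explosion criterion for nonlinear Hawkes processes. Gerhard, Deger and Truccolo \cite{GDT} used an approximate stationary rate to predict runaway firing in fitted neuron models. The competition between noise and coupling behind Theorem \ref{thm:sync} is familiar from the linear stability of stationary asynchronous states \cite{AV,Ger}. Here it is treated nonlinearly, along a solution that blows up.

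Section \ref{sec:crit} proves the criterion by counting spikes. Section \ref{sec:rate} gives the blow-up rate and, when the rescaled coefficient has a finite limit, the blow-up profile. Section \ref{sec:sync} treats the transition to synchrony. Section \ref{sec:ex} contains examples, one of which shows that the criterion fails for unbounded kernels.

\section{Blow-up criterion}\label{sec:crit}

\subsection{Maximal solutions}
Local existence follows from a truncation and the fixed-point method of \cite{Chev,STV}.

\begin{lemma}\label{lem:local}
Assume (H1) and $0\le\alpha\in L^1(\R^+)$. Then \eqref{DDM} has a unique maximal solution, with $n\in\mathcal C([0,T),L^1(\R^+))$ and $N,X\in\mathcal C[0,T)$. Each $n(t,\cdot)$ is a probability density. If $T<\infty$, then $X$ is unbounded.
\end{lemma}

\begin{proof}
Replace $p$ by $p(s,\min(X,R))$, which is bounded by some $P$. For a given continuous $X\ge0$, the linear problem has a unique solution. It has mass one and satisfies $0\le n\le\max(\|n^0\|_\infty,P)$. For two activities, (H1) then gives $\int|p(s,X_1)-p(s,X_2)|n_2\dd s\le C|X_1-X_2|$. Since the linear problem is an $L^1$ contraction,
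\[
\|(n_1-n_2)(t)\|_1\le2C\int_0^t|X_1-X_2|\dd t',\qquad|N_1-N_2|\le C|X_1-X_2|+P\|n_1-n_2\|_1.
\]
So $X\mapsto I+J\alpha*N$ is a contraction for the norm $\sup_te^{-\lambda t}|X(t)|$ when $\lambda$ is large. Its fixed point solves \eqref{DDM} until $X$ reaches $R$, and we let $R\to\infty$.
\end{proof}

We say that the solution \emph{blows up} if $T<\infty$. By (H1) the integrand in \eqref{tau} decays exponentially, uniformly in $x$, and $\Phi$ is positive, nondecreasing and locally Lipschitz. Hence \eqref{RE} also has a unique maximal solution. It is nondecreasing, because the Picard iterates starting from $I$ are.

\subsection{Comparison with the rate equation}

\begin{theorem}\label{thm:crit}
Assume (H1)--(H2) and let $J>0$.
\begin{enumerate}[(a)]
\item Suppose that \eqref{DDM} with connectivity $J$ blows up for some $I$ and $n^0$. Then \eqref{RE} with any connectivity $J'>J$ blows up for all large inputs.
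\item Suppose that \eqref{RE} with connectivity $J$ blows up for some $I$. Then for each $J'>J$ there is $I_0$ such that \eqref{DDM} with connectivity $J'$ blows up for every input $I'\ge I_0$ and every $n^0$.
\item Under the hypothesis of (b), there is $J_0$ such that \eqref{DDM} blows up for every connectivity $J'\ge J_0$, every $n^0$ and every input, zero included.
\end{enumerate}
\end{theorem}

Combined with the classical test for \eqref{RE}, this gives an explicit criterion. The exponential kernel is the case $m=1$.

\begin{corollary}\label{cor}
Assume (H1)--(H2), and that $\alpha(t)/t^{m-1}$ lies between two positive constants near $t=0$, for some $m\ge1$. If
\begin{equation}\label{osgood}
\int_1^\infty\big(x\,\tau(x)\big)^{1/m}\frac{\dd x}x
\end{equation}
diverges, then the solution of \eqref{DDM} is global for all $I$, $J$ and $n^0$. If it converges, then all solutions blow up when $J$ is large, and also for any given $J>0$ when $I$ is large.
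\end{corollary}

The proofs rest on two lemmas. The first says that $\Phi$ predicts the number of spikes with an error of at most one, however synchronized the population is. For constant activity, this is a classical bound of renewal theory for increasing failure rates \cite{BP}.

\begin{lemma}\label{lem:count}
Let $0\le t_1\le t_2\le t<T$ and $x\ge0$. If $X\le x$ on $[t_1,t_2]$, then
\[
\int_{t_1}^{t_2}\big(N(t')-\Phi(x)\big)\dd t'\le1,\qquad\int_{t_1}^{t_2}\alpha(t-t')\big(N(t')-\Phi(x)\big)\dd t'\le V.
\]
If $X\ge x$ on $[t_1,t_2]$, these integrals are at least $-1$ and $-V$ respectively.
\end{lemma}

\begin{proof}
Let $\psi(s):=\Phi(x)\int_0^\infty\exp\big(-\int_s^{s+r}p(s',x)\dd s'\big)\dd r$. Since $p$ is nondecreasing in $s$, we have $0\le\psi\le\psi(0)=1$. Moreover $\psi$ is Lipschitz, with $\psi'=p(\cdot,x)\psi-\Phi(x)$. Thus $W(t):=\int\psi\,n(t,\cdot)\dd s$ takes values in $[0,1]$ and satisfies
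\[
W'=N-\Phi(x)+\int_0^\infty\big(p(s,x)-p(s,X)\big)\psi\,n\dd s.
\]
So $N-\Phi(x)\le W'$ where $X\le x$, and the reverse holds where $X\ge x$. Finally $|\int_{t_1}^{t_2}W'|\le1$, and integration by parts against $W-\frac12$ gives $|\int_{t_1}^{t_2}\alpha(t-t')W'(t')\dd t'|\le V$.
\end{proof}

\begin{lemma}\label{lem:stairs}
Let $Z\ge0$ be continuous and nondecreasing on $[t_0,t]\subset[0,T)$, let $L>0$, and set
\[
D:=\int_{t_0}^t\alpha(t-t')\big(N(t')-\Phi(Z(t'))\big)\dd t'.
\]
If $X\le Z-L$ on $[t_0,t]$, then $D\le V(1+Z(t)/L)$. If $X\ge Z+L$ on $[t_0,t]$, then $D\ge-V(1+Z(t)/L)$.
\end{lemma}

\begin{proof}
The sets $\{kL\le Z<(k+1)L\}$ split $[t_0,t]$ into at most $1+Z(t)/L$ intervals. On each of them, $X\le kL\le Z$ in the first case and $X\ge(k+1)L\ge Z$ in the second. Apply Lemma \ref{lem:count} at these levels, use the monotonicity of $\Phi$, and add.
\end{proof}

The error is linear in $Z$ whatever the growth of $\Phi$, and its slope is small when $L$ is large. A small change of connectivity therefore absorbs it.

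\begin{proof}[Proof of Theorem \ref{thm:crit}]
In (a) and (b) we take $L=JJ'V/(J'-J)$.

(a) Let $Z(t):=L+\max_{[0,t]}X$. Lemma \ref{lem:stairs} gives
\[
X(t)\le I+J\big(\alpha*\Phi(Z)\big)(t)+JV\big(1+Z(t)/L\big).
\]
The right-hand side is nondecreasing, so it also bounds $Z(t)-L$. Since $1-JV/L=J/J'$, we get
\[
Z\le I_1+J'\alpha*\Phi(Z),\qquad I_1:=(J'/J)(I+L+JV).
\]
The solution of \eqref{RE} with connectivity $J'$ and input larger than $I_1$ starts above $Z$ and cannot have a first contact with it. It therefore blows up no later than $T$.

(b) Let $Y$ be the solution of \eqref{RE} that blows up, at time $T_Y$. Let $X$ correspond to $J'$ and to an input $I'>L+J'V+J'I/J$. Then $X(0)>Y(0)+L$. If $X\ge Y+L$ on $[0,t]$, Lemma \ref{lem:stairs} and the identity $J'/J-J'V/L=1$ give
\[
X(t)\ge I'+\frac{J'}J\big(Y(t)-I\big)-J'V\Big(1+\frac{Y(t)}L\Big)>Y(t)+L.
\]
So $X>Y+L$ as long as both exist, and $T\le T_Y$.

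(c) Suppose that a solution with connectivity $J'$ is global. By (H2), $\alpha\ge\alpha_*>0$ on some interval $[t_*,t_*+2\ell]$. Lemma \ref{lem:count} with $x=0$ gives $M(2\tau(0))\ge1$. Hence the integral of $N$ over some interval of length $\ell$ is at least $\ell/(2\tau(0)+\ell)$. Translating this interval by $t_*+\ell$, we find $t_0$ such that
\begin{equation}\label{seed}
X\ge\frac{J'\alpha_*\ell}{2\tau(0)+\ell}\quad\text{on }[t_0,t_0+\ell].
\end{equation}
Fix $t_1\in[0,T_Y)$ with $T_Y-t_1\le\ell$, and set $Z(t):=Y(t_1+t-t_0)$. This function blows up no later than $t_0+\ell$, and
\[
Z(t)\le c+J\int_{t_0}^t\alpha(t-t')\Phi(Z(t'))\dd t',\qquad c:=I+J\Phi(Y(t_1)).
\]
Now take $L=2JV$. Choose $J_0\ge4J$ so that the bound \eqref{seed} exceeds $4c+4L$ for $J'\ge J_0$. Then $X>Z+L$ wherever $Z\le4c+3L$, and in particular at $t_0$. If $X\ge Z+L$ on $[t_0,t]$ and $Z(t)>4c+3L$, Lemma \ref{lem:stairs} gives
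\[
X(t)\ge\frac{J'}{2J}\big(Z(t)-2c-L\big)\ge2Z(t)-4c-2L>Z(t)+L.
\]
So $X>Z+L$ until $Z$ blows up, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the theorem it suffices to treat \eqref{RE}. The test is known for that equation \cite{Myd,BY}, and we recall a short argument.

We have $J\alpha(t)\le Ct^{m-1}$ on $\R^+$, so $Y\le W:=I+1+C\int_0^t(t-t')^{m-1}\Phi(Y(t'))\dd t'$. For every $\delta>0$,
\[
W'\le C\delta^{m-1}\Phi(W)+(m-1)W/\delta.
\]
This is immediate for $m=1$, and for $m>1$ it follows by splitting the integral for $W'$ at $t-t'=\delta$. The choice $\delta=(W\tau(W))^{1/m}$ gives $W'\le C'W(W\tau(W))^{-1/m}$. Hence $Y$ is global if \eqref{osgood} diverges.

If \eqref{osgood} converges, the numbers $\delta_j:=K(2^j\tau(2^j))^{1/m}$ are summable. Given $J>0$, choose $K$ and $j_0$ such that $J\Phi(2^j)\int_0^{\delta_j}\alpha\ge2^{j+1}$ for $j\ge j_0$. For these $j$, $Y(t)\ge2^j$ implies $Y(t+\delta_j)\ge2^{j+1}$ as long as $Y$ exists. So $Y$ blows up when $I\ge2^{j_0}$.
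\end{proof}

\section{Blow-up rate and profile}\label{sec:rate}

We call a blow-up \emph{asynchronous} if the spikes end up evenly spread over each firing cycle, that is,
\begin{equation}\label{async}
\lim_{t\to T}\Big[M\big(t+r\tau(X(t))\big)-M(t)\Big]=r\qquad\text{for every }r>0.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume (H1)--(H2) and $T<\infty$. The following hold as $t\to T$.
\begin{enumerate}[(a)]
\item $M(t)\to\infty$ and $n(t,\cdot)\rightharpoonup\delta_0$.
\item If $\alpha$ is Lipschitz, $\alpha(0)>0$ and $\tau(x+1)/\tau(x)\to1$ as $x\to\infty$, then $X(t)\to\infty$ and
\[
\int_{X(t)}^\infty\tau(x)\dd x\sim J\alpha(0)\,(T-t).
\]
\item Suppose, in addition to the hypotheses of (b), that $\tau(x)\,p(\tau(x)r,x)\to q(r)<\infty$ as $x\to\infty$, for almost every $r>0$. Then the blow-up is asynchronous, and
\[
\tau(X(t))\,n\big(t,\tau(X(t))\,r\big)\to S(r):=e^{-\int_0^rq}\qquad\text{in }L^1(\R^+).
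\]
\end{enumerate}
\end{theorem}

We first show that the activity changes by a bounded amount over a bounded number of cycles.

\begin{lemma}\label{lem:window}
Suppose that $\tau(x+1)/\tau(x)\to1$, that $x\tau(x)\to0$, and that $|X'-aN|\le C_0X$ on $[t_0,T)$ for some $a>0$. For each $R>0$ there are $x_R$ and $L$, depending only on $R,p,a,C_0$, with the following property. If $t\in[t_0,T)$ and $x:=X(t)\ge x_R$, then $t+R\tau(x)<T$, and $|X(t')-x|\le L$ for all $t'\ge t_0$ with $|t'-t|\le R\tau(x)$.
\end{lemma}

\begin{proof}
Let $L:=a(2R+1)+2$. As long as $|X-x|\le L$ between $t$ and $t'$, Lemma \ref{lem:count} gives $|M(t')-M(t)|\le R\tau(x)\Phi(x+L)+1\le2R+1$ for large $x$. Hence, for large $x$,
\[
|X(t')-x|\le a(2R+1)+C_0(x+L)R\tau(x)\le L-1.
\]
We conclude by continuity and Lemma \ref{lem:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
(a) Since $X\le I+J\|\alpha\|_\infty M$, we have $M\to\infty$. Fix $\varepsilon\in(0,T)$. Testing the equation with $\min(s,\varepsilon)$ gives $\varepsilon\int_0^T\int_\varepsilon^\infty pn\dd s\dd t\le T+\varepsilon$. Also $\int_0^\varepsilon pn\dd s\le p(\varepsilon,X)$. Therefore $\int_0^Tp(\varepsilon,X)\dd t=\infty$. Following the characteristics from time $T-\varepsilon$, we obtain
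\[
\int_{2\varepsilon}^\infty n(t,s)\dd s\le\exp\Big(-\int_{T-\varepsilon}^tp(\varepsilon,X(t'))\dd t'\Big)\to0.
\]

(b) Let $a:=J\alpha(0)$. For $t_0$ close to $T$ we have $X(t)\ge\frac a2(M(t)-M(t_0))$, so $X\to\infty$. Moreover $|X'-aN|=J|\alpha'*N|\le CM\le C_0X$ near $T$. By Corollary \ref{cor}, $G(x):=\int_x^\infty\tau$ is finite, and so $x\tau(x)\to0$. Thus Lemma \ref{lem:window} applies.

Fix $R>2$ and put $h=R\tau(X(t))$. Lemma \ref{lem:count} at the levels $X(t)\pm L$ gives $|M(t+h)-M(t)-R|\le1+o(1)$. Hence $|X(t+h)-X(t)-aR|\le a+o(1)$. For $t$ close to $T$ it follows that
\[
\big|G(X(t))-G(X(t+h))-ah\big|\le2ah/R.
\]
The iterates of $t\mapsto t+R\tau(X(t))$ increase to $T$. Adding the inequalities along them gives $|G(X(t))-a(T-t)|\le2a(T-t)/R$, and $R$ is arbitrary.

(c) The functions $S_x(r):=\exp(-\int_0^{\tau(x)r}p(s,x)\dd s)$ converge to $S$. They are nonincreasing and log-concave, and have integral one. So $S_x(e)\le1/e$, and $S_x(r)\le e^{-r/e}$ for $r\ge e$. Hence $\int_0^\infty S=1$. We extend $S$ by zero to $r<0$.

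Take $t_k\to T$, let $\tau_k:=\tau(X(t_k))$, and set
\begin{gather*}
N_k(\theta):=\tau_kN(t_k+\tau_k\theta),\qquad n_k(\theta,r):=\tau_kn(t_k+\tau_k\theta,\tau_kr),\\
q_k(\theta,r):=\tau_kp\big(\tau_kr,X(t_k+\tau_k\theta)\big).
\end{gather*}
By Lemma \ref{lem:window} and the monotonicity of $p$, the $q_k$ are locally bounded and $q_k(\theta,r)\to q(r)$ for almost every $r$, locally uniformly in $\theta$. Along characteristics, $n_k(\theta,r)=N_k(\theta-r)S_k(\theta,r)$, where
\[
S_k(\theta,r):=\exp\Big(-\int_0^rq_k(\theta-r+r',r')\dd r'\Big)\to S(r)\quad\text{locally uniformly}.
\]
Monotonicity in age gives $\int_R^\infty n_k(\theta,r)\dd r\le S_k(\theta,R)$. By mass conservation,
\[
1-S_k(\theta,R)\le\int_0^RN_k(\theta-r)S_k(\theta,r)\dd r\le1.
\]
By Lemma \ref{lem:count}, a subsequence of $N_k\dd\theta$ converges vaguely to a measure $\nu$ with mass at most $2$ on each open unit interval. Letting $k\to\infty$ and then $R\to\infty$, we get $S*\nu=1$ almost everywhere.

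We use Wiener's Tauberian theorem: if $S\in L^1(\R)$, $\widehat S$ has no real zero, $f\in L^\infty(\R)$ and $S*f=0$, then $f=0$. Here $\widehat S(0)=1$, and $i\lambda\widehat S(\lambda)=1-\widehat{qS}(\lambda)\ne0$ for $\lambda\ne0$ because $qS$ is a probability density. Taking for $f$ the mollifications of $\nu-1$, we find that $\nu$ is Lebesgue measure. This proves \eqref{async}.

Finally, $N_k(\theta)\ge\int_0^Rq_k(\theta,r)S_k(\theta,r)N_k(\theta-r)\dd r$. Bounding the monotone function $q_k(\theta,\cdot)$ from below by step functions, we obtain $\liminf N_k(\theta)\ge\int_0^\infty qS=1$ for every $\theta$. Together with $N_k\rightharpoonup1$, this gives $N_k\to1$ in $L^1_{\rm loc}$. Hence $n_k(0,\cdot)\to S$ in $L^1_{\rm loc}$, and then in $L^1$ since all the masses equal one.
\end{proof}

\section{Synchronization at the blow-up time}\label{sec:sync}

Theorem \ref{thm:rate}(c) concerns neurons whose firing stays irregular at high activity. We now consider neurons that fire more and more regularly. Throughout this section $\alpha(t)=e^{-t}$, and $p$ is given by \eqref{proto} with
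\begin{equation}\label{power}
\sigma(X)=\max(1,X)^{-\gamma},\qquad\varphi(X)=\max(1,X)^\beta,\qquad1<\gamma<\beta\le\gamma+\tfrac12.
\end{equation}
We set $g:=2J\gamma$ if $\beta=\gamma+\frac12$, and $g:=0$ if $\beta<\gamma+\frac12$.

\begin{theorem}\label{thm:sync}
Let $\alpha(t)=e^{-t}$ and let $p$ be given by \eqref{proto} and \eqref{power}.
\begin{enumerate}[(a)]
\item If $g\le4\pi^2$, every blow-up is asynchronous, whatever $I$ and $n^0$.
\item If $g>4\pi^2$, the equation $w''+g(e^w-1)=0$ has a solution $w$ of minimal period $1$, unique up to translation. For every $n^0$ there is $I_0$ such that, for $I\ge I_0$, the solution of \eqref{DDM} blows up and
\begin{equation}\label{volley}
\lim_{t\to T}\ \inf_{\theta_0\in\R}\ \sup_{0\le r\le1}\Big|M\big(t+r\tau(X(t))\big)-M(t)-\int_{\theta_0}^{\theta_0+r}e^{w(\theta)}\dd\theta\Big|=0.
\end{equation}
In particular this blow-up is not asynchronous.
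\end{enumerate}
\end{theorem}

\begin{remark}
Here $\tau=\sigma+1/\varphi$ is integrable. So blow-up occurs for every $J>0$ when $I$ is large, and Theorem \ref{thm:rate} gives $X(t)\sim(J(\gamma-1)(T-t))^{-1/(\gamma-1)}$ on both sides of the threshold. The transition is invisible in the blow-up rate.
\end{remark}

The proof follows the distribution of spikes within a cycle as it changes slowly from one cycle to the next. We first study the equation that governs this change, and then derive it.

\subsection{The limit equation}
Let $\cP$ be the set of probability measures on $\T=\R/\mathbb Z$. For $\mu\in\cP$, let $u_\mu$ be the function of mean zero with $u_\mu'=\mu-1$, so that $|u_\mu|\le1$. The distance $d(\mu,\tilde\mu):=\|u_\mu-u_{\tilde\mu}\|_2$ metrizes weak convergence, and $\cP$ is compact. Consider
\begin{equation}\label{FP}
\partial_\xi\mu=\mu''+g\big((\tfrac12+u_\mu)\mu\big)',\qquad\text{that is,}\qquad\partial_\xi u=u''+g\big(u+\tfrac12u'+\tfrac12(u^2)'\big),
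\end{equation}
where primes denote derivatives in $\theta\in\T$. The term $\frac g2u'$ is a rigid rotation. Without it, $u$ solves the Burgers--Sivashinsky equation.

We use the standard theory of viscous Burgers equations. Bounded data have a unique weak solution that is bounded on bounded time intervals, and it is smooth for $\xi>0$. By the maximum principle, $\mu>0$ for $\xi>0$. Thus \eqref{FP} defines a continuous semiflow $\cS_\xi$ on $\cP$, and $\cS_1$ is continuous from $\cP$ to $\mathcal C(\T)$.

Let $\Gamma\subset\cP$ consist of the uniform density if $g\le4\pi^2$, and of the translates of $e^w$ if $g>4\pi^2$. The next lemma includes the existence and uniqueness of $w$. Its ingredients are essentially known: see \cite{Good,BKS} for this equation and \cite{Chi} for the monotonicity of periods. We prove the form that we need.

\begin{lemma}\label{lem:lyap}
There are a continuous $\cV\colon\cP\to\R$, nonincreasing along $\cS$, and a number $c>\min\cV$ such that:
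\begin{enumerate}[(i)]
\item $\cV(\cS_1\mu)<\cV(\mu)$ if $\min\cV<\cV(\mu)\le c$, and $\cS_1\mu\in\Gamma$ if $\cV(\mu)=\min\cV$;
\item $\cV<c$ on $\cP$ if $g\le4\pi^2$, and $\cV(\cS_\xi\delta_0)<c$ for large $\xi$ if $g>4\pi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functionals below are invariant under rotations, so we drop the term $\frac g2u'$.

\emph{The case $g\le4\pi^2$.} Take $\cV=\int u_\mu^2$ and $c=2$. By Poincar\'e's inequality,
\[
\frac12\frac{\mathrm d}{\mathrm d\xi}\int u^2=g\int u^2-\int(u')^2\le0.
\]
If $\cV$ is constant on a time interval, then $u$ contains only the first harmonic there. Then $(u^2)'$ is a pure second harmonic, which must vanish by \eqref{FP}. So $u=0$.

\emph{The case $g>4\pi^2$: steady states.} For smooth positive densities, let $\cF(\mu):=\int\mu\log\mu-\frac g2\int u_\mu^2$. Along the flow,
\[
\frac{\mathrm d\cF}{\mathrm d\xi}=-\int\mu\,\big|(\log\mu)'+gu\big|^2.
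\]
Take $\cV:=\cF\circ\cS_1$. If $\cV(\cS_1\mu)=\cV(\mu)$, then $\cS_1\mu$ is a steady state, that is, a solution of $(\log\mu)'=-gu$. Equivalently, its logarithm is a $1$-periodic solution of $w''+g(e^w-1)=0$.

For a steady state, $z:=u'>-1$ satisfies $z'=-gu(1+z)$. Define $y$, with the sign of $z$, by $y^2/2=z-\log(1+z)$. Let $b(y):=y/z$, with $b(0)=1$. Then $u'=y/b$ and $y'=-gu/b$. So $(\sqrt g\,u,y)$ moves on a circle, of radius $r$ say, with period
\[
P(r)=g^{-1/2}\int_0^{2\pi}b(r\cos\vartheta)\dd\vartheta.
\]
From $\mathrm dz/\mathrm dy=y(1+z)/z$ and $z^2-y^2=2\int_0^z\frac{\lambda^2}{1+\lambda}\dd\lambda$ we find
\[
\frac{\mathrm db}{\mathrm dy}=\frac{(1+z)(z^2-y^2)}{z^3}-1=2\int_0^1\frac{\lambda^2(1+z)}{1+\lambda z}\dd\lambda-1.
\]
This is strictly increasing in $z$. Hence $b$ is strictly convex, and $P$ increases strictly from $2\pi/\sqrt g$. Up to translation there are therefore finitely many steady states, and at most one has minimal period $1$.

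\emph{The minimum.} Let $\mu$ minimize $\cV$. Then $\mu_*:=\cS_1\mu$ is a steady state. It minimizes $\cF$, because $\cF\ge\cV$ on smooth positive densities. It is not constant, since for small $\delta$
\[
\cF(1+\delta\cos2\pi\theta)=\tfrac{\delta^2}4\big(1-\tfrac g{4\pi^2}\big)+O(\delta^3)<0=\cF(1).
\]
If $\mu_*$ had period $1/j$ with $j\ge2$, then $\mu_*(\cdot/j)$ would have the same entropy and a value of $\int u^2$ that is $j^2$ times larger. So $\mu_*$ has minimal period $1$. This gives the existence of $w$ and shows that $\mu_*\in\Gamma$. Choose $c>\min\cV$ so that no steady state has $\cF\in(\min\cV,c]$. Then (i) holds.

\emph{The orbit of $\delta_0$.} Translate $\mu_*$ so that its maximum is at $0$. Then $u_*:=u_{\mu_*}$ is odd, positive on $(0,\frac12)$, and zero at $\frac12$. Since $u_*'>-1$, we have $u_*\le\frac12-\theta=u_{\delta_0}$ on $(0,\frac12)$. The solution $u$ starting from $u_{\delta_0}$ is odd, so it vanishes at $0$ and $\frac12$ for $\xi>0$. The comparison principle on $(0,\frac12)$ gives $u\ge u_*$ there for all $\xi$. By LaSalle's principle the orbit accumulates at a steady state. The function $u$ of that steady state has mean zero and is positive on $(0,\frac12)$, so its minimal period is $1$. The steady state thus lies in $\Gamma$, and (ii) follows.
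\end{proof}

\subsection{Averaging over a firing cycle}
We use as independent variable the phase
\[
\theta(t):=\int_0^t\Phi(X(t'))\dd t',\qquad\text{and we set}\qquad\rho:=\frac{\mathrm dM}{\mathrm d\theta}=\frac N{\Phi(X)}.
\]
Since $X'=JN-(X-I)$ and $X\ge I$, Lemma \ref{lem:window} applies with $t_0=0$, $a=J$ and $C_0=1$. We consider solutions that blow up. For these $X\to\infty$, and Lemma \ref{lem:window} shows that $\theta\to\infty$.

For an integer $k\ge10$, let $x_k$ be the value of $X$ at $\theta=k$, and put
\[
\varepsilon_k:=\frac{J\gamma}{x_k},\qquad h_k:=\frac12\Big(\frac{\Phi(x_k)}{\varphi(x_k)}\Big)^2\sim\frac12x_k^{2\gamma-2\beta}.
\]
These measure the coupling and the phase diffusion in one cycle. In this subsection $O(\cdot)$ and $o(\cdot)$ refer to $x_k\to\infty$, and \emph{they are uniform in $k$, $I$ and $n^0$}. We have $\varepsilon_k/h_k\to g$. By Lemmas \ref{lem:count} and \ref{lem:window}, $X$ and $M$ vary by $O(1)$ on $|\theta-k|\le10$. Along each solution $x_k$ therefore grows at most linearly, and $\sum h_k=\infty$.

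By a \emph{local limit} we mean a vague limit of $\rho(k+\cdot)$ on $(-8,8)$, along a sequence of solutions and indices with $x_k\to\infty$. Every such sequence has a subsequence with a local limit. Define
\[
A:=\frac N{\varphi(X)}\in[0,1],\qquad A_k:=\sup_{|\theta-k|\le3}A,\qquad v(\theta):=\int_0^1\big(M(\theta)-M(\theta-r)\big)\dd r.
\]
Thus $A$ is the mass of the neurons that are not refractory.

\begin{lemma}\label{lem:cycle}
\begin{enumerate}[(i)]
\item Every local limit is the periodic extension of some $\mu\in\cP$. If $\mu$ has no atoms, then along the same sequence $A_k\to0$, and $v(k+\cdot)\to\frac12+u_\mu$ uniformly on $[-3,3]$.
\item For $F\in\mathcal C_c^\infty(k-1,k+1)$ and $F_+:=F(\cdot-1)$,
\begin{equation}\label{step}
\int(F_+-F)\rho\dd\theta=h_k\int F_+''\rho\dd\theta-\varepsilon_k\int vF_+'\rho\dd\theta+O(\varepsilon_kA_k)\|F'\|_\infty+o(h_k)\|F\|_{\mathcal C^3}.
\end{equation}
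\end{enumerate}
\end{lemma}

\begin{proof}
Let $t^-:=t-\sigma(X(t))$. When $X$ is large,
\begin{equation}\label{tminus}
\frac{\mathrm dt^-}{\mathrm dt}=1+\gamma X^{-\gamma-1}(JN-X+I)>0.
\end{equation}
So a neuron that fires in $(t^-,t)$ stays refractory up to time $t$. Write $\theta^-:=\theta(t^-)$ and $\kappa:=\Phi(X)/\varphi(X)$. For $|\theta-k|\le8$, mass conservation becomes
\begin{equation}\label{delay}
\kappa\rho=A=1-M(\theta)+M(\theta^-).
\end{equation}
In particular $A$ is $\mathcal C^1$. Since $\sigma\Phi=1-\kappa$, we have
\[
\theta^-=\theta-1+\kappa+\omega,\qquad\omega:=\int_{\theta^-}^\theta\Big(\frac{\Phi(X(\theta))}{\Phi(X(\theta'))}-1\Big)\dd\theta'.
\]
Now $\Phi'(x)/\Phi(x)\sim\gamma/x$. Also $X(\theta)-X(\theta')=J(M(\theta)-M(\theta'))+o(1)$, because $x\tau(x)\to0$. With \eqref{tminus}, this gives
\begin{equation}\label{exp}
\omega=\varepsilon_k\big(v+o(1)\big),\qquad\frac{\kappa^2}2=h_k\big(1+o(1)\big),\qquad\frac{\mathrm d\theta^-}{\mathrm d\theta}=1+O\big(\varepsilon_k(1+\rho)\big).
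\end{equation}

(i) By Helly's theorem we may assume that $M(k+\cdot)-M(k)$ converges to a monotone function $M_\infty$ at its continuity points. We have $\int_{k-8}^{k+8}\kappa\rho\dd\theta\to0$ and $\theta-\theta^-\to1$. So \eqref{delay} gives $M_\infty(\theta)-M_\infty(\theta-1)=1$ almost everywhere, which is the first assertion. If $\mu$ has no atoms, the convergence is locally uniform and $M_\infty=\theta+u_\mu+\text{const}$. The limits of $A$ and $v$ follow.

(ii) We change variables by the increasing map $\theta\mapsto\theta^-$, use \eqref{delay}, and integrate by parts:
\[
\int F\rho\dd\theta=\int F(\theta^-)\dd(M+A)=\int\Big(F(\theta^-)-\kappa F'(\theta^-)\frac{\mathrm d\theta^-}{\mathrm d\theta}\Big)\rho\dd\theta.
\]
The last two integrals are over $[k-1,k+3]$. By \eqref{exp} and $\kappa\rho=A$, replacing $\mathrm d\theta^-/\mathrm d\theta$ by $1$ costs $O(\varepsilon_kA_k)\|F'\|_\infty$. Since $\omega=O(h_k)$, Taylor's formula gives
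\[
F(\theta^-)-\kappa F'(\theta^-)=F_+(\theta)+\omega F_+'(\theta)-\frac{\kappa^2}2F_+''(\theta)+o(h_k)\|F\|_{\mathcal C^3}.
\]
Inserting \eqref{exp} yields \eqref{step}.
\end{proof}

Fix $0\le\zeta\in\mathcal C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\zeta(\cdot-j)=1$. We describe the spikes of the $k$-th cycle by the measures on $\T$
\[
m_k(f):=\int\zeta(\theta-k)f(\theta)\rho(\theta)\dd\theta,\qquad\mu_k:=m_k/m_k(1).
\]
If $\mu$ is a local limit, then $m_k\rightharpoonup\mu$ along the same sequence. In particular $m_k(1)=1+o(1)$, so $\mu_k\in\cP$ is well defined when $x_k$ is large. The next lemma says that $(\mu_k)$ is an asymptotic pseudotrajectory of \eqref{FP}, in the sense of Bena\"im and Hirsch \cite{BH}.

\begin{lemma}\label{lem:shadow}
Let $\xi_{k,l}:=\sum_{k\le i<l}h_i$. For all $\Xi,\delta>0$ there is $x_*$, independent of $I$, $n^0$ and $k\ge10$, such that $\inf_{i\ge k}x_i\ge x_*$ implies
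\[
d\big(\mu_l,\cS_{\xi_{k,l}}\mu_k\big)\le\delta\qquad\text{for all }l\ge k\text{ with }\xi_{k,l}\le\Xi.
\]
\end{lemma}

\begin{proof}
Consider any sequence of solutions and indices $k$ with $\inf_{i\ge k}x_i\to\infty$. For $\xi\in[0,\Xi]$, let $l=l(\xi)$ be given by $\xi_{k,l}\le\xi<\xi_{k,l+1}$. For $f\in\mathcal C^\infty(\T)$, apply \eqref{step} at the index $l$ with $F=\zeta(\cdot-l)f$. It shows that the quotients
\[
Q_l(f):=\frac{m_{l+1}(f)-m_l(f)}{h_l}
\]
are uniformly bounded. Along a subsequence, $\mu_{l(\xi)}$ therefore converges, uniformly in $\xi$, to a continuous curve $\mu(\xi)$ in $\cP$. By continuity of $\cS$, it suffices to show that this curve solves \eqref{FP}.

For each $\xi$, the only possible local limit of $\rho(l(\xi)+\cdot)$ is $\mu(\xi)$. The derivatives of $\zeta$ have integral zero against every periodic measure. Since $v$ and $A_l$ are bounded, \eqref{step} gives
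\[
\limsup\big|Q_{l(\xi)}(f)-\mu(\xi)(f'')\big|\le C\|f\|_{\mathcal C^1},
\]
with $C$ independent of $f$ and $\xi$. We integrate in $\xi$ and take $f=e^{-2\pi ij\theta}$ with $j\ne0$. The Fourier coefficients $c_j(\xi)$ of $\mu(\xi)$ then satisfy $|\mathrm dc_j/\mathrm d\xi+4\pi^2j^2c_j|\le C|j|$, and so
\[
|c_j(\xi)|\le e^{-4\pi^2j^2\xi}+C/|j|.
\]
Hence $\mu(\xi)\in L^2(\T)$ for $\xi>0$, and it has no atoms. We can now use the second part of Lemma \ref{lem:cycle}(i) in \eqref{step}. For every $\xi>0$ we obtain
\[
Q_{l(\xi)}(f)\to\mu(\xi)\Big(f''-g\big(\tfrac12+u_{\mu(\xi)}\big)f'\Big).
\]
By dominated convergence, $\mu(\xi)$ solves the first form of \eqref{FP} weakly. Since $u_{\mu(\xi)}\in H^1(\T)$ for $\xi>0$, this function is a bounded weak solution of the second form. Hence $\mu(\xi)=\cS_\xi\mu(0)$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:sync}]
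\emph{Step 1: trapping.} We claim that there is $x_*$ such that, if $\cV(\mu_k)\le c$ and $\inf_{i\ge k}x_i\ge x_*$ for some $k$, then $d(\mu_l,\Gamma)\to0$ as $l\to\infty$.

Let $0<\delta\le c-\min\cV$. By Lemma \ref{lem:lyap}(i) and compactness, there is $\eta_\delta>0$ such that
\[
\cV(\cS_1\mu)\le\max\{\cV(\mu),\min\cV+\delta\}-2\eta_\delta\qquad\text{whenever }\cV(\mu)\le c.
\]
Let $k_0=k$, and let $k_{j+1}$ be the first index with $\xi_{k_j,k_{j+1}}\ge1$. By Lemma \ref{lem:shadow} and uniform continuity,
\[
\cV(\mu_{k_{j+1}})\le\max\{\cV(\mu_{k_j}),\min\cV+\delta\}-\eta_\delta,
\]
provided that $\cV(\mu_{k_j})\le c$ and $\inf_{i\ge k_j}x_i$ exceeds a threshold depending on $\delta$. Let $x_*$ be the threshold for $\delta=c-\min\cV$. Then $\cV(\mu_{k_j})\le c$ for all $j$. Since $x_i\to\infty$, every smaller $\delta$ can eventually be used, and so $\cV(\mu_{k_j})\to\min\cV$. By Lemma \ref{lem:shadow} the same holds for the whole sequence $\cV(\mu_l)$. Lemma \ref{lem:lyap}(i) now gives $d(\cS_1\mu_l,\Gamma)\to0$, and one more use of Lemma \ref{lem:shadow} proves the claim.

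When $d(\mu_l,\Gamma)\to0$, all local limits of the solution lie in $\Gamma$. Their primitives are continuous, so the corresponding convergence of $M$ is locally uniform. Moreover $\theta(t+r\tau(X(t)))-\theta(t)\to r$ by Lemma \ref{lem:window}. This gives \eqref{async} if $g\le4\pi^2$, and \eqref{volley} if $g>4\pi^2$.

\emph{Step 2: proof of (a).} Here $\cV<c$ on $\cP$ and $x_k\to\infty$, so Step 1 applies to every solution that blows up.

\emph{Step 3: proof of (b).} Fix $n^0$ and let $I\to\infty$. The solution blows up by Corollary \ref{cor}, and $x_i\ge I$ for all $i$. Neurons that are refractory and have not yet fired have mass at most $\|n^0\|_\infty\sigma(I)\to0$. So \eqref{delay} holds on $0\le\theta\le20$ up to an error $o(1)$, if we read $M(\theta^-)$ as $0$ when $t^-<0$.

As in Lemma \ref{lem:cycle}(i), any limit of $M$ then satisfies $M_\infty(\theta)=M_\infty(\theta-1)+1$ for almost every $\theta\in(0,20)$, with $M_\infty=0$ on $(-1,0)$. Hence $M_\infty=\lceil\theta\rceil$ almost everywhere, and $\mu_{10}\to\delta_0$. By Lemma \ref{lem:lyap}(ii) and Lemma \ref{lem:shadow}, for each large $I$ there is $k$ with $\cV(\mu_k)\le c$. Step 1 concludes the proof.
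\end{proof}

\section{Examples}\label{sec:ex}

In the first three examples $\alpha(t)=e^{-t}$. By Corollary \ref{cor}, blow-up is then possible if and only if $\int^\infty\tau<\infty$.

\subsection*{Example 1: A variable refractory period}
For the coefficient \eqref{proto} we have $\tau=\sigma+1/\varphi$. Blow-up is possible exactly when both $\sigma$ and $1/\varphi$ are integrable at infinity. Thus $\sigma(X)=1/(1+X)$ gives global existence for every $\varphi$ and every $J$, although the refractory period tends to zero.

\subsection*{Example 2: A refractory kernel}
In the spike response model with escape noise \cite{Ger}, $p(s,X)=f(X-\eta(s))$. Let $f>0$ be nondecreasing and Lipschitz on each half-line $(-\infty,R]$. Let $\eta\ge0$ be nonincreasing on $(0,\infty)$. If $\ell(x)$ is the length of $\{\eta>x\}$, then for large $x$
\[
\max\Big\{\frac1{f(x)},\ \ell(x)e^{-f(0)\ell(x)}\Big\}\le\tau(x)\le\ell(x/2)+\frac1{f(x/2)}.
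\]
So blow-up is possible if and only if $\int^\infty\dd x/f(x)<\infty$ and $\int_0^1\eta(s)\dd s<\infty$. For $f=\exp$, refractoriness prevents blow-up precisely when $\eta$ is not integrable at the origin.

\subsection*{Example 3: Gradual recovery}
Let $p(s,X)=1+\min(s,1)^{j-1}X^b$ with $j,b\ge1$, and let $c_j:=\int_0^\infty e^{-r^j}\dd r$. Then $\tau(x)\sim c_j(j/x^b)^{1/j}$, so blow-up is possible if and only if $b>j$. By Theorem \ref{thm:rate} it is asynchronous, $X$ grows like a constant times $(T-t)^{-j/(b-j)}$, and the rescaled density converges to $e^{-(c_jr)^j}$. The example of \cite{STV} is the case $j=1$, $b=2$.

\subsection*{Example 4: An unbounded kernel}
Hypothesis (H2) cannot be weakened to $\alpha\in L^1$. Take $\alpha(t)=e^{-t}/\sqrt{\pi t}$ and $p=(1+X^4)\chi_{\{s>1\}}$. Then $\Phi\le1$, so \eqref{RE} is always global. Let $n^0$ be supported in $(1,\infty)$. As long as $M\le\frac12$, we have $N\ge\frac12(1+X^4)$.

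Suppose that $M(t_\infty)=\frac12$ for some $t_\infty<T$. Define $t_j$ by $M(t_j)=\frac12-2^{-j-1}$, and put $r_j:=t_\infty-t_j\le1$. The spikes emitted in $[t_j,t_{j+1}]$ give $X\ge cJ2^{-j}r_j^{-1/2}$ on $[t_{j+1},t_\infty]$. Hence $r_{j+1}\le CJ^{-4}8^jr_j^2$. For large $J$, induction gives $r_j\le8^{-j}$. The mean of $N$ on $[t_j,t_\infty]$ is then at least $4^j/2$, which contradicts the continuity of $N$.

Therefore, for large $J$, we have $M<\frac12$ on $[0,T)$ and $T\le1$. The solution blows up while at least half of the neurons have never fired.

\section*{Conclusion and perspectives}
For monotone coefficients and kernels of bounded variation, the stationary rate decides whether the elapsed time model can blow up. The reason is that at each level of activity it miscounts by at most one spike per neuron. That error is too small to change the criterion, but it leaves room for the population to gather into volleys. For the family \eqref{power} with the exponential kernel, a blow-up that is not asynchronous exists exactly when $\beta=\gamma+\frac12$ and $J\gamma>2\pi^2$.

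Several cases are not covered. For $\beta>\gamma+\frac12$ the diffusion disappears from the limit equation. We expect the volleys to concentrate into Dirac masses, but we have not proved it. Theorem \ref{thm:sync}(b) needs a large input to create the first volley, and we do not know whether \eqref{volley} holds for typical blow-ups with $I=0$. Finally, Lemma \ref{lem:count} uses monotonicity in age, so bursting neurons would need a different argument.

\begin{thebibliography}{99}\small
\bibitem{AV} L.~F. Abbott, C. van Vreeswijk. Asynchronous states in networks of pulse-coupled oscillators. Phys. Rev. E 48 (1993).
\bibitem{AP} J.~A.~D. Appleby, D.~D. Patterson. Blow-up and superexponential growth in superlinear Volterra equations. arXiv:1710.07583.
\bibitem{BP} R.~E. Barlow, F. Proschan. Comparison of replacement policies, and renewal theory implications. Ann. Math. Statist. 35 (1964).
\bibitem{BH} M. Bena\"im, M.~W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. J. Dynam. Differential Equations 8 (1996).
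\bibitem{BKS} H. Berestycki, S. Kamin, G. Sivashinsky. Metastability in a flame front evolution equation. Interfaces Free Bound. 3 (2001).
\bibitem{BY} H. Brunner, Z.~W. Yang. Blow-up behavior of Hammerstein-type Volterra integral equations. J. Integral Equations Appl. 24 (2012).
\bibitem{CCP} M.~J. C\'aceres, J.~A. Carrillo, B. Perthame. Analysis of nonlinear noisy integrate \& fire neuron models: blow-up and steady states. J. Math. Neurosci. 1 (2011).
\bibitem{CY} J.~A. Ca\~nizo, H. Yolda\c s. Asymptotic behaviour of neuron population models structured by elapsed-time. Nonlinearity 32 (2019).
\bibitem{Chev} J. Chevallier. Mean-field limit of generalized Hawkes processes. Stochastic Process. Appl. 127 (2017).
\bibitem{Chi} C. Chicone. The monotonicity of the period function for planar Hamiltonian vector fields. J. Differential Equations 69 (1987).
\bibitem{DZ} X. Dou, Z. Zhou. Dilating blow-up time: a generalized solution of the NNLIF neuron model and its global well-posedness. arXiv:2206.06972.
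\bibitem{GDT} F. Gerhard, M. Deger, W. Truccolo. On the stability and dynamics of stochastic spiking neuron models: nonlinear Hawkes process and point process GLMs. PLoS Comput. Biol. 13 (2017).
\bibitem{Ger} W. Gerstner. Population dynamics of spiking neurons: fast transients, asynchronous states, and locking. Neural Comput. 12 (2000).
\bibitem{Good} J. Goodman. Stability of the Kuramoto--Sivashinsky and related systems. Comm. Pure Appl. Math. 47 (1994).
\bibitem{MQW} S. Mischler, C. Qui\~ninao, Q. Weng. Weak and strong connectivity regimes for a general time elapsed neuron network model. J. Stat. Phys. 173 (2018).
\bibitem{Myd} W. Mydlarczyk. A condition for finite blow-up time for a Volterra integral equation. J. Math. Anal. Appl. 181 (1994).
\bibitem{PPS1} K. Pakdaman, B. Perthame, D. Salort. Dynamics of a structured neuron population. Nonlinearity 23 (2010).
\bibitem{PPS2} K. Pakdaman, B. Perthame, D. Salort. Relaxation and self-sustained oscillations in the time elapsed neuron network model. SIAM J. Appl. Math. 73 (2013).
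\bibitem{PRS} B. Perthame, C. Rieutord, D. Salort. Strongly nonlinear age structured equation, time-elapsed model and large delays. arXiv:2503.09157.
\bibitem{RDL} M.~B. Raad, S. Ditlevsen, E. L\"ocherbach. Stability and mean-field limits of age dependent Hawkes processes. arXiv:1806.06370.
\bibitem{STV} M. Sep\'ulveda, N. Torres, L.~M. Villada. Well-posedness and numerical analysis of an elapsed time model with strongly coupled neural networks. arXiv:2310.02068.
\bibitem{TCPS} N. Torres, M.~J. C\'aceres, B. Perthame, D. Salort. An elapsed time model for strongly coupled inhibitory and excitatory neural networks. Physica D 425 (2021).
\bibitem{Zhu} L. Zhu. Nonlinear Hawkes processes. arXiv:1304.7531.
\end{thebibliography}

\end{document}
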